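# Fully Distributed Adaptive Output Feedback Consensus on Directed Graphs: A Short Proof by a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the consensus theorem of Lv, Li, Duan, and Chen. The theorem states that their fully distributed adaptive output feedback protocol achieves consensus, with convergent coupling weights, for identical stabilizable and detectable linear agents that measure their own outputs and communicate over a fixed strongly connected directed graph. We complete one square at each agent, integrate in time, and apply an elementary maximum principle. No eigenvalue or eigenvector of the Laplacian, no Lyapunov function for the whole network, and no invariance principle is used. The argument also covers the dual protocol, fixed graphs that only contain a directed spanning tree, and the discontinuous protocol for a leader whose input has a known bound.

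**Index Terms.** Multi-agent systems, consensus, adaptive control, output feedback, maximum principle.

## I. Introduction

A consensus protocol is called fully distributed if each agent can design and run it without global information about the communication graph. For general linear agents on a directed graph, Lv, Li, Duan, and Chen [1] constructed such a protocol from output measurements. Their leaderless consensus theorem, [1, Theorem 1], is the subject of this paper.

### A. Motivations and Related Works

Protocols with a constant coupling weight, such as those in [2], are tuned using the nonzero eigenvalues of the Laplacian matrix $\mathcal L$. Adaptive weights remove this requirement on undirected graphs [3]. Directed leader-follower graphs were treated by state feedback in [4] with multiplicative gains, and in [5] with the additive gain $d_i+\rho_i$. The protocol in [1] combines the additive gain with two observers in sequence.

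The proof in [1] weights the agents by a positive left null vector $r$ of $\mathcal L$. This produces the quadratic form of $\hat{\mathcal L}=R\mathcal L+\mathcal L^TR$, $R=\mathrm{diag}(r)$, evaluated at the errors multiplied by their gains. The form is singular, and the subspace containing its argument moves with the gains. The proof therefore needs a lower bound that is uniform over all these subspaces, namely the bound $\lambda_2(\hat{\mathcal L})/N$ of Mei, Ren, and Chen [6]. Two applications of Young's inequality and LaSalle's principle complete the argument.

Later works retain these tools. The same lower bound appears in the event-triggered analysis of [7]. The recent treatments of stochastic agents [9] and of bounded disturbances [10] use Lyapunov functions built from diagonal scalings of the Laplacian or its blocks. That a directed spanning tree suffices for fully distributed adaptive consensus was shown in [8].

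### B. Our Contributions

We show that neither the lower bound nor the weighting by $r$ is needed. The main observation is that the destabilizing term at each agent is itself the Laplacian of a signal that does not contain the gains. It can thus be merged with the coupling term. Completing a square and integrating then gives
$$E_i+(\mathcal Ls)_i\le b\Big(1+\sum_j d_j\Big),$$
where $b$ is a constant, $E_i\ge d_i^2/2$, and $s_i$ is an auxiliary scalar. A maximum principle removes the term $(\mathcal Ls)_i$. What remains bounds a quadratic function of the weights by a linear one, so the weights are bounded.

This proves [1, Theorem 1] in full, including global existence of solutions, and it also allows zero initial weights. We are not aware of an earlier proof along these lines.

The protocols and their cascade structure are due to [1]. The quantity $(d_i+\rho_i)^2$ is already contained in the Lyapunov functions of [1], [5]. Lemma 1 below is a version of the standard chaining argument behind Harnack inequalities on graphs, as in [11]. Bounding an adaptive gain by comparing growth rates is classical in high-gain adaptive control [12]. Our contribution is the inequality at each agent and its combination with the maximum principle.

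### C. Outline of This Paper

Section II proves the two elementary lemmas that we use. Section III proves the main theorem and its dual. Section IV, which is not needed for the main theorem, treats spanning trees and leaders. Section V concludes.

## II. Mathematical Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. We write $f\in L^\nu$ if $\int_0^\infty\|f\|^\nu dt<\infty$.

Let $\mathcal G$ be a fixed directed graph on the nodes $1,\dots,N$. Set $a_{ij}=1$ if there is an edge from $j$ to $i\ne j$, and $a_{ij}=0$ otherwise. When $a_{ij}=1$, agent $i$ receives information from $j$, and $j$ is called a neighbor of $i$. A *root* is a node with a directed path to every other node. The graph contains a directed spanning tree if it has a root, and it is strongly connected if every node is a root. For scalars or vectors $s_1,\dots,s_N$, write
$$(\mathcal Ls)_i=\sum_{j}a_{ij}(s_i-s_j).$$

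**Lemma 1 (Maximum principle).** Let $k$ be a root of $\mathcal G$, and let $\kappa=N^N$.

(a) If real numbers $s_i$ satisfy $(\mathcal Ls)_i\le\mu$ for all $i$, then $s_i-s_k\le\kappa\mu$ for all $i$.

(b) Any vectors $z_i$ satisfy $\|z_i-z_k\|\le\kappa\max_j\|(\mathcal Lz)_j\|$ for all $i$.

*Proof:* Let $s_m$ be the largest of the $s_i$, and put $g_i=s_m-s_i\ge0$. Then $g_m=0$ and $\mu\ge(\mathcal Ls)_m\ge0$. If $j$ is a neighbor of $i$, then
$$g_j\le\sum_l a_{il}g_l=(\mathcal Ls)_i+g_i\sum_la_{il}\le\mu+Ng_i .$$
Apply this backwards along a path from $k$ to $m$ with at most $N-1$ edges. It gives $g_k\le(1+N+\dots+N^{N-2})\mu\le\kappa\mu$, which proves (a). For (b), apply (a) to $s_j=\theta^Tz_j$, where $\theta$ is a unit vector in the direction of $z_i-z_k$. ∎

**Lemma 2.** If $H$ is Hurwitz and $f\in L^\nu$ with $1<\nu<\infty$, then every solution of $\dot z=Hz+f$ tends to zero.

*Proof:* By variation of constants and Hölder's inequality, there is $M$, depending only on $H$ and $\nu$, such that for $t\ge\tau$,
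$$\|z(t)\|\le\|e^{H(t-\tau)}z(\tau)\|+M\Big(\int_\tau^\infty\|f\|^\nu\Big)^{1/\nu}.$$
Let $t\to\infty$, and then $\tau\to\infty$. ∎

## III. Adaptive Output Feedback Consensus on Strongly Connected Graphs

The agents are
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,\tag{1}$$
with $x_i\in\mathbf R^n$. Consensus means that $x_i(t)-x_j(t)\to0$ for all $i,j$.

**Assumption 1.** The graph $\mathcal G$ is strongly connected.

The protocol of [1] is
$$\begin{aligned}
\dot v_i&=Av_i+Bu_i+F(Cv_i-y_i),\\
\dot w_i&=Aw_i+Bu_i+(d_i+\rho_i)FC\varrho_i+F(Cv_i-y_i),\\
u_i&=Kw_i,\\
\dot d_i&=\|C\varrho_i\|^2,
\end{aligned}\tag{2}$$
where $\varrho_i=(\mathcal Lw)_i-(\mathcal Lv)_i$. We allow any $d_i(0)\ge0$, whereas [1] takes $d_i(0)>0$.

Let
$$\epsilon_i=v_i-x_i,\qquad e_i=w_i-v_i,\qquad c_i=d_i+\rho_i,\qquad p_i=c_iC\varrho_i .$$
Then $\varrho_i=(\mathcal Le)_i$, and the closed loop is
$$\dot\epsilon_i=(A+FC)\epsilon_i,\tag{3}$$
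$$\dot e_i=Ae_i+Fp_i,\qquad \dot d_i=\|C\varrho_i\|^2,\tag{4}$$
$$\dot x_i=(A+BK)x_i+BK(\epsilon_i+e_i).\tag{5}$$

**Theorem 1** ([1, Theorem 1])**.** Let Assumption 1 hold and let $A+BK$ be Hurwitz. Let $S>0$ satisfy
$$W\triangleq 2C^TC-A^TS-SA>0,\tag{6}$$
and take $F=-S^{-1}C^T$ and $\rho_i=\varrho_i^TS\varrho_i$. Then every solution of (1), (2) exists for all $t\ge0$, the agents reach consensus, and each $d_i$ has a finite limit.

*Proof:* The closed loop has a polynomial right-hand side, so it has a unique solution on a maximal interval $[0,T)$. On this interval $c_i\ge d_i\ge0$. Define
$$E_i(t)=\tfrac12c_i(t)^2+\int_0^tc_i\,\varrho_i^TW\varrho_i\,d\tau,\qquad \delta(t)=1+\sum_jd_j(t).$$

*Step 1: An inequality at each agent.* By (4), $\dot\varrho_i=A\varrho_i+F(\mathcal Lp)_i$. Using $SF=-C^T$ and (6), we get
$$\dot c_i=-\varrho_i^TW\varrho_i+3\|C\varrho_i\|^2-2(C\varrho_i)^T(\mathcal Lp)_i .$$
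Put
$$z_i=C(e_i-e_1),\qquad q_i=p_i-\tfrac32z_i .$$
Since $C\varrho_i=(\mathcal Lz)_i$, multiplication by $c_i$ gives
$$\dot E_i=p_i^T\big[3(\mathcal Lz)_i-2(\mathcal Lp)_i\big]=\sum_ja_{ij}\,2p_i^T(q_j-q_i).\tag{7}$$
Each summand is bounded through the identity
$$2p_i^T(q_j-q_i)=\|q_j\|^2-\|q_i\|^2+\|p_i-q_i\|^2-\|p_i-q_j\|^2 .$$
Drop the last term. By Lemma 1(b),
$$\|p_i-q_i\|^2=\tfrac94\|z_i\|^2\le\tfrac94\kappa^2\sum_j\|C\varrho_j\|^2=\tfrac94\kappa^2\dot\delta .$$
With $s_i(t)=\int_0^t\|q_i\|^2d\tau$, equation (7) therefore yields $\dot E_i+(\mathcal L\dot s)_i\le\frac94N\kappa^2\dot\delta$. Integrate, and let $b$ be the largest of $\frac94N\kappa^2,E_1(0),\dots,E_N(0)$. Since $\delta(0)\ge1$,
$$E_i+(\mathcal Ls)_i\le b\,\delta\qquad\text{for all } i \text{ and all } t\in[0,T).\tag{8}$$

*Step 2: Boundedness.* Fix $t$. As $E_i\ge0$, inequality (8) gives $(\mathcal Ls)_i\le b\delta$ for all $i$. Every node is a root, so Lemma 1(a) gives $s_j-s_i\le\kappa b\delta$ for all $i,j$. Returning to (8), we obtain
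$$E_i\le b\delta+\sum_ja_{ij}(s_j-s_i)\le(1+N\kappa)\,b\,\delta .$$
Let $E=\max_iE_i$. Since $d_j\le c_j\le\sqrt{2E}$,
$$E\le(1+N\kappa)\,b\,\big(1+N\sqrt{2E}\big).\tag{9}$$
Hence $E$ is bounded on $[0,T)$.

*Step 3: Convergence.* The $c_i$ and $d_i$ are bounded, so $(\epsilon,e,x)$ solves a linear system with bounded coefficients and cannot escape in finite time. Thus $T=\infty$, and each nondecreasing $d_i$ converges.

Since $c_i\ge\lambda_{\min}(S)\|\varrho_i\|^2$, the bound on $E_i$ gives $\varrho_i\in L^4$. Then $e_i-e_1\in L^4$ by Lemma 1(b). Also $(A+FC)^TS+S(A+FC)=-W$, so $\epsilon_i$ decays exponentially by (3). By (5),
$$\tfrac{d}{dt}(x_i-x_1)=(A+BK)(x_i-x_1)+BK\big[(\epsilon_i-\epsilon_1)+(e_i-e_1)\big].$$
The input is in $L^4$, and Lemma 2 gives $x_i-x_1\to0$. ∎

**Remark 1.** The design is feasible whenever $(A,B)$ is stabilizable and $(A,C)$ is detectable. Stabilizability provides $K$. By detectability, choose $F_0$ and $S_0>0$ with $(A+F_0C)^TS_0+S_0(A+F_0C)=-2I$. Then $A^TS_0+S_0A\le-I+\gamma C^TC$ with $\gamma=1+\|S_0F_0\|^2$, so $S=2S_0/\gamma$ satisfies (6). The graph-dependent constants $\kappa$ and $b$ are crude, but they appear only in the analysis.

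**Remark 2.** The proof in [1] extracts a negative definite term in $p$ from the coupling and uses it to dominate $3c_i\|C\varrho_i\|^2$. That is where the bound of [6] enters. In (7) the two terms are merged, and the only remainder, $\|p_i-q_i\|^2$, contains no gain. No definiteness is then required of the coupling.

The dual protocol of [1] replaces the second and fourth equations of (2) by
$$\begin{aligned}
\dot w_i&=Aw_i+Bu_i+(d_i+\rho_i)BK\varrho_i+F(Cv_i-y_i),\\
\dot d_i&=\|K\varrho_i\|^2 .
\end{aligned}\tag{10}$$

**Theorem 2** ([1, Theorem 2])**.** Let Assumption 1 hold and let $A+FC$ be Hurwitz. Let $P>0$ satisfy $AP+PA^T-2BB^T<0$, and take $K=-B^TP^{-1}$ and $\rho_i=\varrho_i^TP^{-1}\varrho_i$. Then the conclusions of Theorem 1 hold for the dual protocol.

*Proof:* Equations (3) and (5) are unchanged. Equations (4) and (6) hold with $(S,C,F)$ replaced by $(P^{-1},B^TP^{-1},-B)$, and this triple also satisfies $SF=-C^T$. So Steps 1 and 2 apply. Since $(A+BK)P+P(A+BK)^T<0$, the matrix $A+BK$ is Hurwitz, and Step 3 applies too. ∎

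## IV. Extensions to Spanning Trees and Leader-Follower Graphs

Steps 1 and 3 use only that node 1 is a root. Step 2 also works with a single root $k$, provided that $s_k\le\sigma$ on $[0,T)$ for some constant $\sigma$. Indeed, (8) and Lemma 1(a) then give $0\le s_j\le\sigma+\kappa b\delta$ for all $j$, and hence
$$E_i\le b\delta+N(\sigma+\kappa b\delta).\tag{11}$$
This bounds $E$ exactly as in (9).

### A. Graphs Containing a Directed Spanning Tree

The following result is of the type obtained in [8].

**Theorem 3.** Theorems 1 and 2 remain true if $\mathcal G$ is only assumed to contain a directed spanning tree.

*Proof:* Let node 1 be a root. Any node with a path to a root is a root. Hence the roots form a strongly connected subnetwork that receives no outside information. The proof of Theorem 1, applied to this subnetwork, bounds $c_1$ and $d_1$. Since $z_1=0$, we have $q_1=p_1$, so $s_1=\int_0^tc_1^2\dot d_1\,d\tau$ is bounded. Now (11) replaces Step 2. The dual protocol follows by the substitution in the proof of Theorem 2. ∎

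### B. A Leader with Bounded Control Input

Add a leader, indexed by $0$, which obeys (1) and has no neighbors. The sums in $\mathcal L$ now include $j=0$.

**Assumption 2.** The leader is a root, and its input is measurable with $\|u_0\|\le\omega$.

Let $v_0$ obey the first equation of (2), and put $w_0=0$ and $\eta_i=(\mathcal Lv)_i$. For the followers, the discontinuous protocol of [1] replaces the second and third equations of (2) by
$$\begin{aligned}
\dot w_i&=Aw_i+B(u_i-f_i)+c_iFC\varrho_i+F(Cv_i-y_i),\\
u_i&=Kw_i-\hat f_i,
\end{aligned}\tag{12}$$
where
$$f_i=\beta h(B^TS\varrho_i),\qquad \hat f_i=\beta h(B^TQ\eta_i),\qquad h(a)=a/\|a\|\ \text{ for } a\ne0 .$$

A solution is an absolutely continuous function satisfying the equations almost everywhere, with $h(0)$ allowed to be any vector in the closed unit ball. This includes all Filippov solutions. The resulting differential inclusion is locally bounded, measurable in time, and upper semicontinuous in the state, with nonempty compact convex values. Its solutions therefore exist locally and can be continued while they remain bounded [13].

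**Theorem 4** (cf. [1, Theorem 3])**.** Let Assumption 2 hold, let $K,S,F,\rho_i$ be as in Theorem 1, and let $d_i(0)\ge0$. Let $\beta\ge\omega$, and let $Q>0$ satisfy
$$Q(A+BK)+(A+BK)^TQ<0.\tag{13}$$
Then every maximal solution under (12) exists for all $t\ge0$, $x_i-x_0\to0$ for all $i$, and each $d_i$ has a finite limit.

*Proof:* Set $f_0=u_0$, $\hat f_0=-u_0$, and $p_0=-C\epsilon_0$. All $f_j$ and $\hat f_j$ have norm at most $\beta$, and $a^Th(a)=\|a\|$. Thus, for each follower,
$$(B^TS\varrho_i)^T(\mathcal Lf)_i\ge0,\qquad (B^TQ\eta_i)^T(\mathcal L\hat f)_i\ge0.\tag{14}$$

For $i=0,\dots,N$, equation (3) holds and $\dot e_i=Ae_i+Fp_i-Bf_i$. Repeat Step 1 on the $N+1$ nodes, with $z_i=C(e_i-e_0)$ and $E_0=0$. The only new term in (7) is $-2c_i(B^TS\varrho_i)^T(\mathcal Lf)_i$, which is nonpositive by (14). So (8) holds for the followers. It holds for the leader because $(\mathcal Ls)_0=0$.

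Moreover, $s_0=\int_0^t\|C\epsilon_0\|^2d\tau$ is bounded. By (11), with $N+1$ in place of $N$, all $E_i$ are bounded. The inputs $f_i,\hat f_i$ are bounded, so as in Step 3 the solution is global, each $d_i$ converges, and $\varrho_i\in L^4$.

Finally,
$$\dot\eta_i=(A+BK)\eta_i+\phi_i-B(\mathcal L\hat f)_i,\qquad \phi_i=BK\varrho_i+FC(\mathcal L\epsilon)_i\in L^4 .$$
By (13) and (14), $U_i=\eta_i^TQ\eta_i$ satisfies $\dot U_i\le-\alpha U_i+\alpha'\|\phi_i\|^2$ for some constants $\alpha,\alpha'>0$. Comparison and Lemma 2 with $\nu=2$ give $\eta_i\to0$. Then $v_i-v_0\to0$ by Lemma 1(b). Since all $\epsilon_j\to0$, we obtain $x_i-x_0\to0$. ∎

**Remark 3.** Theorem 4 corrects two misprints in the arXiv version of [1]. There, inequality (13) is printed with the opposite sign, which is impossible for $Q>0$ and Hurwitz $A+BK$. Also, $\hat f_i$ is printed inside the factor $K$, whereas the closed-loop equations of [1] correspond to (12).

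## V. Conclusion

We have proved the consensus theorem of [1] from one completed square and a maximum principle on the graph, without spectral information about the Laplacian. The same estimate handles the dual protocol, fixed graphs with a directed spanning tree, and a leader whose input has a known bound. We have not treated the continuous $\sigma$-modified protocols of [1], and we claim no convergence rate.
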